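# Optimal Transfer of Trajectories under Unknown Dynamics via Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a policy gradient can be estimated from trajectories of several policies and tasks whose transition models are unknown. Tirinzoni, Salvini and Restelli (2019) bounded the mean squared error (MSE) of multiple importance sampling with plug-in models. Their bound pays for the uncertainty of every model, at a price that grows as more trajectories are transferred. We show that averaging their estimator over two posterior draws gives a bound that is never larger, under the same assumptions. The error of the source models disappears, and the remaining model term is at most twice the error that every estimator must incur. When the target has a Gaussian process prior, we determine the minimax MSE up to universal constants. The rate depends on the coverage of state-action pairs and involves no effective dimension, information gain or logarithmic factor.

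## 1. Introduction

Policy search needs many trajectories, so it is natural to reuse those collected with other policies or in other environments. Multiple importance sampling (MIS) corrects for both differences, provided the transition models are known. In practice they must be learned, and their errors enter every importance weight.

Tirinzoni et al. (2019), henceforth TSR, quantified this effect for models drawn from a prior. Their Theorem 4.1 treats an uncertain target, and their Theorem B.1 adds uncertain sources. To our knowledge, these remain the best finite-sample guarantees in this setting. Both contain the trace of the model covariance, divided by the squared fraction of on-policy trajectories. Adding source data can therefore make the guarantee arbitrarily bad.

In this paper, we determine what unknown models cost. For an arbitrary prior, we prove that posterior sampling attains the known-model MIS bound plus a term proportional to the Bayes risk of the target gradient (Section 3). For a Gaussian process target and arbitrary sources, we obtain the rate

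$$
\frac1{N_{\rm all}}+\min\Big\{\frac1{n_0},\ \lambda,\ \frac{1+\rho}{N_{\rm tgt}}\Big\}
$$

and prove a matching lower bound for all estimators (Section 4). Here $n_0$ counts the on-policy trajectories, while $N_{\rm all}$ and $N_{\rm tgt}$ are effective sizes of the whole dataset and of its target-task part. The quantity $\lambda$ is a largest eigenvalue that replaces TSR's trace, and $\rho$ bounds the prior signal-to-noise ratio of one trajectory. Proofs are in Appendix B.

## 2. Preliminaries

**Policy search.** Write $x=(s,a)$. A task with model $f$ has transitions $s_{t+1}\sim\mathcal N(f(x_t),\sigma^2I)$. All tasks share the horizon $T$, the discount $\gamma$, the initial distribution, $\sigma$ and the reward $r$. The reward is a fixed function, which the learner observes only at visited pairs. Under a policy $\pi$, a trajectory $\tau$ has density

$$
p(\tau|\pi,f)=\mathcal P_0(s_0)\prod_{t=0}^{T-1}\pi(a_t|s_t)\,\mathcal N(s_{t+1}|f(x_t),\sigma^2I).
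$$

The current policy is $\pi_0=\pi_\theta$, with $\theta\in\mathbb R^d$. Let $g_t=\sum_{l\le t}\nabla_\theta\log\pi_\theta(a_l|s_l)$, $g=g_{T-1}$ and $\mathcal R=\sum_t\gamma^tr(x_t)$. The policy gradient is

$$
\nabla J(f)=\mathbb E_{p(\cdot|\pi_0,f)}[g\mathcal R]=\mathbb E_{p(\cdot|\pi_0,f)}\Big[\sum_t\gamma^tg_tr(x_t)\Big].
$$

**Transfer.** There are fixed policies $\pi_0,\dots,\pi_m$ and models $F=(f_0,\dots,f_m)$ with an arbitrary joint prior $\varphi$. All spaces are standard Borel and the models are jointly measurable. The target model is $f_0$. The set $\mathcal J_{\rm tgt}\ni0$ indexes the proposals run in the target task, for which $f_j=f_0$.

Given $F$, the dataset $\mathcal D$ holds $n_j$ independent trajectories from each $p_j=p(\cdot|\pi_j,f_j)$, with $n_0\ge1$. Put $n=\sum_jn_j$, $\alpha_j=n_j/n$ and $q_\alpha=\sum_j\alpha_jp_j$. As in TSR,

$$
\mathrm{MSE}(Y)=\mathbb E\|Y-\nabla J(f_0)\|^2
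$$

averages over both the models and the data. The balance heuristic (Veach & Guibas, 1995) gives

$$
Y^{\rm MIS}(F,\mathcal D)=\frac1n\sum_{\tau\in\mathcal D}\frac{p_0(\tau)}{q_\alpha(\tau)}\,g(\tau)\mathcal R(\tau).\tag{1}
$$

**The plug-in bound.** TSR evaluate (1) at fixed models $\widetilde F$, whose densities we denote by $\widetilde p_j$ and $\widetilde q_\alpha$. Let $\mathcal U$ contain $0$ and every index whose model is uncertain, with $\widetilde f_j=f_j$ outside $\mathcal U$. Let $\bar f_j$ and $\Sigma_j$ be the prior mean and covariance of $f_j$, and set

$$
\Delta_j=\sum_{t=0}^{T-1}\mathbb E_{\widetilde p_j}\big[\|\bar f_j(x_t)-\widetilde f_j(x_t)\|^2+\operatorname{Tr}\Sigma_j(x_t)\big],
\qquad d_2(p\|q)=\int \frac{p^2}q .
$$

If $\|g\mathcal R\|_\infty\le B$, their bound, with the constants from their proofs, is

$$
U(\widetilde F)=dB^2\left[\frac{d_2(\widetilde p_0\|\widetilde q_\alpha)}n+\sum_{j\in\mathcal U}\alpha_j\Big(\frac{4\Delta_j}{\alpha_0^2\sigma^2}+\frac1{4n_0^2}\Big)\right].\tag{2}
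$$

Their Theorem 4.1 is the case $\mathcal U=\mathcal J_{\rm tgt}$. Their Theorem B.1 is the case where $\mathcal U$ contains all indices.

## 3. Transfer via Posterior Sampling

The posterior mean minimizes squared error. Hence every estimator, even one that is told the reward function, has MSE at least

$$
\mathsf{mmse}:=\mathbb E\big\|\nabla J(f_0)-\mathbb E[\nabla J(f_0)\mid\mathcal D]\big\|^2 .
$$

We show that this is essentially the whole price of not knowing the models.

Let $Y(F,\mathcal D)$ be any estimator that requires the models. Draw $F^1,\dots,F^S$ independently from the posterior $\varphi(\cdot|\mathcal D)$, which does not involve the reward, and set

$$
Y_S=\frac1S\sum_{i=1}^SY(F^i,\mathcal D).
$$

The same trajectories are used to form the posterior and to estimate the gradient.

**Lemma 3.1.** *If $Y(F,\mathcal D)$ and $\nabla J(f_0)$ are square integrable and $S\ge2$, then*

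$$
\mathrm{MSE}(Y_S)\le\mathrm{MSE}\big(Y(F,\mathcal D)\big)+\frac S{S-1}\,\mathsf{mmse}.
$$

Applying the lemma to (1) gives our first main result.

**Theorem 3.1.** *Suppose $\|g\mathcal R\|_\infty\le B$ almost surely. For every prior and every $S\ge2$,*

$$
\mathrm{MSE}(Y^{\rm MIS}_S)\le\frac{dB^2}n\,\mathbb E_\varphi\big[d_2(p_0\|q_\alpha)\big]+\frac S{S-1}\,\mathsf{mmse}.\tag{3}
$$

*Moreover, for every choice of $\widetilde F$,*

$$
\mathsf{mmse}\le dB^2\min\{1/n_0,\ \Delta_0/\sigma^2\},\tag{4}
$$

*and the right-hand side of (3) is at most $U(\widetilde F)$.*

The first term of (3) is the bound for a learner who knows all the models. No term measures the error of the source models, even when the data are far too few to learn them. The draws are needed only at the logged state-action pairs, so for Gaussian process priors they are finite-dimensional Gaussian vectors.

Part of the gap between (2) and (3) comes from the analysis (see Appendix A). The choice of estimator matters as well. TSR suggest plugging in the mean estimates of the source models, and this can be inconsistent.

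**Proposition 3.1.** *There is a universal $c>0$ such that, whenever $1\le n_0\le n/2$, some instance with $d=B=1$ has the following properties:*

1. *$\mathrm{MSE}(Y_2^{\rm MIS})\le\sqrt2/n$;*
2. *$U(\widetilde F)\ge n^2/(2n_0^2)$ for every $\widetilde F$;*
3. *the estimator (1), evaluated at the posterior mean of $F$, has MSE at least $c$.*

**Remark 3.1.** Suppose the sources are independent of the target under $\varphi$. One posterior draw of the source models then has the same joint law with $f_0$ and the source data as the true source models. Any algorithm designed for known sources, however adaptive, can be run with this draw without changing the joint law of its execution and $f_0$.

## 4. The Case of a Gaussian Process Target

Two weaknesses remain. The divergence in (3) compares whole trajectories and can grow exponentially with $T$. Also, (4) gives no credit for target-task data collected by other policies. We now remove both.

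**Assumption 4.1.** We have $|r|\le1$, and $T\sum_t\gamma^{2t}\,\mathbb E_{p(\cdot|\pi_0,f)}\|g_t\|^2\le G^2$ for every $f$.

If the policy score has second moment at most $\Gamma^2$ in every state, one can take $G^2=\Gamma^2T^3$. This includes Gaussian policies with bounded features, for which $g\mathcal R$ is generally unbounded.

**Assumption 4.2.** The target is $f_0(x)=\bar f_0(x)+\sum_i\xi_i\phi_i(x)$, where the $\xi_i$ are independent standard normal variables and $\sum_i\|\phi_i(x)\|^2<\infty$. Furthermore,

$$
\rho:=\frac T{\sigma^2}\sup_x\|\Sigma_0(x)\|_{\rm op}<\infty .
$$

This allows any bounded kernel with a separable reproducing kernel Hilbert space. Nothing is assumed about the sources or their dependence on the target.

Let $\Phi(x)v=\sum_iv_i\phi_i(x)$ for $v\in\ell^2$, so that $\Sigma_0=\Phi\Phi^*$. For $j\in\mathcal J_{\rm tgt}$, define

$$
\mathcal I_j=\frac1{\sigma^2}\sum_t\mathbb E_{p_j}[\Phi(x_t)^*\Phi(x_t)],\qquad\lambda=\|\mathcal I_0\|_{\rm op}\le\rho .
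$$

The trace of $\mathcal I_0$ is $\sigma^{-2}\sum_t\mathbb E_{p_0}\operatorname{Tr}\Sigma_0(x_t)$, which is the kind of quantity appearing in (2). It can exceed $\lambda$ by an arbitrary factor.

### 4.1. Measuring Coverage

Let $\mu_j$ be the law of $x_t$ under $p_j$, with $t$ uniform on $\{0,\dots,T-1\}$. Put $\nu_{\rm all}=\sum_jn_j\mu_j$ and $\nu_{\rm tgt}=\sum_{j\in\mathcal J_{\rm tgt}}n_j\mu_j$. Our effective sample sizes are

$$
N_{\rm all}=\inf_{A:\,\mu_0(A)>0}\frac{1+\nu_{\rm all}(A)}{\mu_0(A)},\qquad
N_{\rm tgt}=\inf_{A:\,\mu_0(A)>0}\frac{1+\nu_{\rm tgt}(A)}{\mu_0(A)}.\tag{5}
$$

Like $\lambda$, they depend on $F$. They satisfy $n_0+1\le N_{\rm tgt}\le N_{\rm all}\le n+1$. If $\mu_0\le C\sum_j\alpha_j\mu_j$, then $N_{\rm all}\ge n/C$. The added $1$ allows rare regions, such as Gaussian tails, to remain uncovered.

Let $\psi(x)=T\,\mathbb E_{p_0}[\gamma^tg_t\mid x_t=x]$, again with $t$ uniform. We use the clipped state-action estimator

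$$
Y^{\rm SA}(F,\mathcal D)=\frac1T\sum_{\tau\in\mathcal D}\sum_{t=0}^{T-1}\min\Big\{\frac{d\mu_0}{d\nu_{\rm all}}(x_t),\frac1{N_{\rm all}}\Big\}\,\psi(x_t)\,r(x_t).\tag{6}
$$

Its weights are determined by the policies and $F$. Evaluating it at a posterior draw therefore requires no further rewards or interaction.

### 4.2. The Minimax Error

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, for every $S\ge2$,*

$$
\mathrm{MSE}(Y_S^{\rm SA})\le G^2\,\mathbb E_\varphi\Big[\frac1{N_{\rm all}}\Big]+\frac{S\,G^2}{S-1}\min\left\{\frac1{n_0},\ \mathbb E_\varphi\min\Big\{\lambda,\frac{1+\rho}{N_{\rm tgt}}\Big\}\right\}.\tag{7}
$$

The model term decays at the parametric rate in $N_{\rm tgt}$ for every bounded kernel, however rough. The whole bound never exceeds $3G^2/n_0$, whatever the sources are.

The factor $1+\rho$ may look like an artifact, since a prior usually stops mattering once the data outweigh it. The next result shows that it is necessary, as is every other term.

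**Theorem 4.2.** *There is a universal $c>0$ with the following property. Take integers $T\ge5$ and $1\le n_0\le N_1\le N_2$, and reals $G>0$ and $0<\bar\lambda\le\bar\rho$. There is an instance with horizon $T$ and $n_0$ on-policy trajectories that satisfies Assumptions 4.1 and 4.2, with*

$$
\mathbb E_\varphi[1/N_{\rm all}]\le1/N_2,\qquad N_{\rm tgt}\ge N_1\ \text{a.s.},\qquad\lambda\le\bar\lambda\ \text{a.s.},\qquad\rho\le\bar\rho,
$$

*on which every estimator $Y$ based on the logged trajectories and rewards obeys*

$$
\sup_{|r|\le1}\mathrm{MSE}(Y)\ge c\,G^2\left(\frac1{N_2}+\min\Big\{\frac1{n_0},\ \bar\lambda,\ \frac{1+\bar\rho}{N_1}\Big\}\right).\tag{8}
$$

*The estimator may know the prior and everything else about the instance except $F$ and $r$.*

On every instance with these parameters, (7) is at most the right-hand side of (8) with $c$ replaced by $2$. Thus two posterior draws attain the minimax rate over this class, jointly in all its parameters.

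## 5. Related Works

The closest work is TSR, whose setting and base estimator we adopt. The estimator builds on Veach & Guibas (1995) and Owen & Zhou (2000). Tirinzoni et al. (2018) already used expected one-step importance weights under Gaussian process posteriors for value-based transfer, without a guarantee of the form (3). Averaging an estimator over posterior draws is multiple imputation (Rubin, 1987). The exchangeability of a draw and the truth also underlies posterior sampling for exploration (Osband et al., 2013). Lemma 3.1 is an elementary consequence of these ideas.

Later analyses of importance-weighted policy gradients (Paczolay et al., 2024; Montenegro et al., 2026) concern a single task, where the dynamics cancel from the weights. Luo et al. (2026) and Guo (2026) study transfer for offline Q-learning. Ghavamzadeh et al. (2016) place Gaussian process priors on the gradient's integrand, whereas our reward is arbitrary.

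State-action weighting was developed by Liu et al. (2018) and Xie et al. (2019), and weight clipping is analyzed by Ionides (2008). Kallus & Uehara (2020) obtain asymptotically efficient off-policy gradients when nuisance functions can be learned fast enough. Guarantees for kernel or Gaussian process dynamics typically involve an effective dimension or an information gain (Uehara & Sun, 2022; Flynn et al., 2026). We avoid these by applying the Gaussian Poincaré inequality to the policy gradient itself. The accompanying operator inequality is in the spirit of Mourtada & Rosasco (2022). Our hard instance shares with Jia et al. (2024) the idea that logged trajectories can cover all relevant state-action pairs while hiding how successive stages are linked.

## 6. Conclusion

Under a prior on the dynamics, uncertainty about the sources adds no term to the error of sample transfer, and uncertainty about the target adds essentially its Bayes risk. For Gaussian process targets, we identified the resulting minimax rate.

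As in TSR's MSE bounds, our guarantees average over a correctly specified prior, with the policies and the reward held fixed. They are not worst-case guarantees over models. We have not studied the cost of computing the weights in (6), and we report no experiments. Computing these weights efficiently and handling misspecified priors are natural next steps.

## A. Keeping the Plug-in Estimator

When the sources are known, the factor $\alpha_0^{-2}$ in (2) can be removed without changing TSR's estimator.

**Proposition A.1.** *Suppose the source models are known and $\|g\mathcal R\|_\infty\le B$. For every fixed target model $\widetilde f_0$,*

$$
\mathrm{MSE}\big(Y^{\rm MIS}(\widetilde F,\mathcal D)\big)\le dB^2\left[\Big(1+\frac1{n_0}\Big)\frac{d_2(\widetilde p_0\|\widetilde q_\alpha)}n+\frac{2\Delta_0}{\sigma^2}\right].
$$

Unlike (3) and (7), this bound has a model term that does not decrease with the amount of data.

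## B. Proofs

Write $\mathrm{TV}_j=\frac12\int|p_j-\widetilde p_j|$ and $\mathrm{KL}_j=D_{\rm KL}(\widetilde p_j\|p_j)$. Pinsker's inequality and the chain rule for Gaussian transitions give

$$
\mathrm{TV}_j^2\le\frac{\mathrm{KL}_j}2,\qquad\mathbb E_\varphi[\mathrm{KL}_j]=\frac{\Delta_j}{2\sigma^2}.\tag{9}
$$

### B.1. Proof of Lemma 3.1

Let $Y=Y(F,\mathcal D)$, $e=Y-\nabla J(f_0)$ and $V(Z)=\mathbb E\|Z-\mathbb E[Z|\mathcal D]\|^2$. Given $\mathcal D$, the models $F,F^1,\dots,F^S$ are i.i.d. The conditional bias-variance decomposition therefore yields

$$
\mathrm{MSE}(Y_S)=\frac{V(Y)}S+\mathbb E\|\mathbb E[e|\mathcal D]\|^2+\mathsf{mmse}
=\frac{V(Y)}S+\mathbb E\|e\|^2-V(e)+\mathsf{mmse}.
$$

Since $Y=e+\nabla J(f_0)$ and $\|a+b\|^2\le S\|a\|^2+\frac S{S-1}\|b\|^2$, we have $V(Y)/S\le V(e)+\mathsf{mmse}/(S-1)$. Substituting proves the claim. ∎

### B.2. Proof of Theorem 3.1

Given $F$, the estimator (1) is unbiased and is a sum of independent terms. Its MSE is thus at most

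$$
\frac1{n^2}\sum_jn_j\int p_j\frac{p_0^2}{q_\alpha^2}\|g\mathcal R\|^2\le\frac{dB^2}n\,d_2(p_0\|q_\alpha).
$$

Lemma 3.1 gives (3).

For (4), we compare the posterior mean with two other estimators. The on-policy sample mean has MSE at most $dB^2/n_0$. The constant $\nabla J(\widetilde f_0)$ has MSE at most $4dB^2\,\mathbb E[\mathrm{TV}_0^2]\le dB^2\Delta_0/\sigma^2$, by (9).

To compare with (2), let $\Psi(p,Q)=p^2/(n_0p+Q)$ for $p,Q\ge0$, with $\Psi(0,0)=0$. Then

$$
\frac{d_2(p_0\|q_\alpha)}n=\int\Psi\Big(p_0,\sum_{j\ge1}n_jp_j\Big).
$$

With $\omega=p/(n_0p+Q)\in[0,1/n_0]$, the partial derivatives are

$$
\partial_p\Psi=2\omega-n_0\omega^2\in[0,1/n_0],\qquad\partial_Q\Psi=-\omega^2\in[-1/n_0^2,0].
$$

Hence $\Psi(p,Q)-\Psi(\widetilde p,\widetilde Q)\le(p-\widetilde p)_+/n_0+(\widetilde Q-Q)_+/n_0^2$. Integrating,

$$
\frac{d_2(p_0\|q_\alpha)-d_2(\widetilde p_0\|\widetilde q_\alpha)}n
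\le\sum_{j\in\mathcal U}\frac{\alpha_j}{\alpha_0^2}\,\frac{\mathrm{TV}_j}n
\le\sum_{j\in\mathcal U}\frac{\alpha_j}{\alpha_0^2}\Big(\mathrm{TV}_j^2+\frac1{4n^2}\Big).
$$

By (9), $\mathbb E[\mathrm{TV}_j^2]\le\Delta_j/(4\sigma^2)$. By (4), the last term of (3) is at most $2dB^2\alpha_0\Delta_0/(\alpha_0^2\sigma^2)$. The right-hand side of (3) is therefore bounded by (2), even with $4\Delta_j$ replaced by $\frac94\Delta_j$. ∎

### B.3. Proof of Proposition 3.1

Take $T=\sigma=1$ and let $s_0$ be uniform on $\{1,\dots,n^2\}$. Use the policy $\pi_\theta(a)\propto e^{\theta a}$ on $\{\pm1\}$ at $\theta=0$, with reward $r(s,a)=a$. Then $g\mathcal R=1$ and $\nabla J=1$. The target is $f_0=0$. There is one source, with the same policy and $f_1(s,a)=z_s$, where the $z_s$ are i.i.d. $\mathcal N(0,1/4)$.

Here $\mathsf{mmse}=0$. By convexity, $\mathbb E\,d_2(p_0\|q_\alpha)\le\alpha_0+\alpha_1\mathbb E e^{z_1^2}\le\sqrt2$, which proves the first claim. The second follows from $\alpha_1\ge1/2$ and $\Delta_1\ge1/4$.

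For the third, condition on all initial states being distinct, an event of probability at least $1/2$. Every target trajectory then has plug-in weight $1$. At the initial state of a source trajectory, the posterior mean of $f_1$ is $s_1/5$. The weight of that trajectory is therefore

$$
\big(\alpha_0+\alpha_1e^{9s_1^2/50}\big)^{-1}\le1-\tanh(9s_1^2/100),\qquad s_1\sim\mathcal N(0,5/4).
$$

The conditional bias has magnitude at least $\frac12\mathbb E\tanh(9s_1^2/100)$, a positive universal constant. Jensen's inequality concludes the proof. ∎

### B.4. Proof of Theorem 4.1

We need one operator inequality.

**Lemma B.1.** *Let $A_1,\dots,A_k$ be independent random finite-rank operators on $\ell^2$ with $0\preceq A_i\preceq\rho I$. Then*

$$
\mathbb E\Big[\Big(I+\sum_iA_i\Big)^{-1}\Big]\preceq\Big(I+\frac1{1+\rho}\sum_i\mathbb EA_i\Big)^{-1}.
$$

*Proof.* Fix a bounded $W\succeq I$ and put $C=W^{-1/2}A_iW^{-1/2}$, so that $0\preceq C\preceq\rho I$. We use $(1+a)^{-1}\le1-a/(1+\rho)$ on $[0,\rho]$ and $1-a\le(1+a)^{-1}$ on $[0,\infty)$. These give

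$$
\mathbb E[(I+C)^{-1}]\preceq I-\frac{\mathbb EC}{1+\rho}\preceq\Big(I+\frac{\mathbb EC}{1+\rho}\Big)^{-1}.
$$

Conjugating by $W^{-1/2}$ shows that $\mathbb E[(W+A_i)^{-1}]\preceq(W+\mathbb EA_i/(1+\rho))^{-1}$. Apply this to one $A_i$ at a time, conditionally on those not yet replaced. ∎

We also use the Gaussian Poincaré inequality (Bogachev, 1998, Section 5.5). Let $\xi$ be a Gaussian sequence whose covariance $C$ is a bounded invertible operator on $\ell^2$. Let $H$ be bounded and measurable. Suppose that, for each $v\in\ell^2$, it is absolutely continuous along almost every line with direction $v$, with derivative $\langle u(\xi),v\rangle$. Then $\operatorname{Var}H(\xi)\le\mathbb E\langle u(\xi),Cu(\xi)\rangle$.

By Lemma 3.1, it suffices to bound the known-model error and $\mathsf{mmse}$.

**Step 1: known models.** Fix $F$. Write $\nu=\nu_{\rm all}$, $N=N_{\rm all}$, $\omega=d\mu_0/d\nu$ and $\omega'=\min\{\omega,1/N\}$. The definition of $\psi$ and Jensen's inequality give

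$$
\nabla J(f_0)=\int\psi r\,d\mu_0,\qquad\int\|\psi\|^2d\mu_0\le G^2 .
$$

Applying (5) to $A=\{\omega>1/N\}$ gives $\int(\omega-\omega')\,d\nu\le1/N$. The mean of (6) is $\int\omega'\psi r\,d\nu$. By Cauchy–Schwarz, its squared bias is at most

$$
\frac1N\int\|\psi\|^2(\omega-\omega')\,d\nu .
$$

By independence across trajectories and Jensen's inequality over $t$, its variance is at most

$$
\int\|\psi\|^2\omega'^2\,d\nu\le\frac1N\int\|\psi\|^2\omega'\,d\nu .
$$

The two bounds sum to at most $G^2/N$.

**Step 2: sensitivity to the model.** Let $h=\sum_t\gamma^tg_tr(x_t)$. For every model, $\mathbb E_{p_0}\|h\|^2\le G^2$. Comparison with the on-policy sample mean gives $\mathsf{mmse}\le G^2/n_0$.

For each $x$, the series defining $f_0(x)$ converges almost surely, and adding $v\in\ell^2$ to $\xi$ does not affect its convergence. By Fubini's theorem, for almost every $\xi$ it converges along almost every trajectory. The shift $\xi\mapsto\xi+v$ then replaces $f_0$ by $f_0+\Phi v$.

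The derivative of $\log p_0(\tau)$ in direction $v$ is

$$
Z_v=\frac1{\sigma^2}\sum_t\big\langle\Phi(x_t)v,\ s_{t+1}-f_0(x_t)\big\rangle .
$$

Its terms are martingale differences, so $\mathbb E_{p_0}Z_v^2=\langle v,\mathcal I_0v\rangle\le\rho\|v\|^2$. For each gradient coordinate $l$, define $u_l\in\ell^2$ by $\langle u_l,v\rangle=\mathbb E_{p_0}[h_lZ_v]$. Cauchy–Schwarz gives

$$
u_lu_l^*\preceq\mathbb E_{p_0}[h_l^2]\;\mathcal I_0.\tag{10}
$$

We also have $\mathbb E_{p_0}|h_lZ_v|\le G\sqrt\rho\,\|v\|$, uniformly in the model. Fubini's theorem then shows that $\nabla_lJ$ is absolutely continuous along lines with direction $v$, with derivative $\langle u_l,v\rangle$.

**Step 3: posterior variance.** Condition only on the target-task trajectories $\mathcal D_{\rm tgt}$, which cannot decrease the Bayes risk. Their likelihood is Gaussian in finitely many linear functionals of $\xi$. The posterior of $\xi$ is therefore Gaussian, with covariance

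$$
C=\Big(I+\sum_{\tau\in\mathcal D_{\rm tgt}}A_\tau\Big)^{-1},\qquad A_\tau=\frac1{\sigma^2}\sum_t\Phi(x_t)^*\Phi(x_t)\preceq\rho I .
$$

The Poincaré inequality yields $\mathsf{mmse}\le\sum_l\mathbb E\langle u_l,Cu_l\rangle$.

Now condition on $\xi$ instead. The vectors $u_l$ become fixed and the operators $A_\tau$ become independent. Set $\Lambda=\sum_{j\in\mathcal J_{\rm tgt}}n_j\mathcal I_j$ and $W=I+\Lambda/(1+\rho)$. Lemma B.1 gives

$$
\mathsf{mmse}\le\sum_l\mathbb E_\varphi\langle u_l,W^{-1}u_l\rangle.\tag{11}
$$

**Step 4: coverage.** For $v\in\ell^2$, the function $x\mapsto T\sigma^{-2}\|\Phi(x)v\|^2$ takes values in $[0,\rho\|v\|^2]$. Integrating $N_{\rm tgt}\mu_0(A)\le1+\nu_{\rm tgt}(A)$ over its superlevel sets gives

$$
N_{\rm tgt}\,\mathcal I_0\preceq\rho I+\Lambda\preceq(1+\rho)W .
$$

Also $\mathcal I_0\preceq\lambda I\preceq\lambda W$. Combining these with (10),

$$
\langle u_l,W^{-1}u_l\rangle\le\mathbb E_{p_0}[h_l^2]\,\min\Big\{\lambda,\frac{1+\rho}{N_{\rm tgt}}\Big\}.
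$$

Sum over $l$ and substitute into (11). Together with Steps 1 and 2, Lemma 3.1 gives (7). ∎

### B.5. Proof of Theorem 4.2

Let $\eta=\min\{1/n_0,\bar\lambda,(1+\bar\rho)/N_1\}$. We build one instance for the term $1/N_2$ and one for $\eta$. The instance for the larger term proves (8). We take $d=\gamma=1$ and $G=T$, since rescaling $\theta$ gives any other value of $G$.

**Common construction.** States lie in $\mathbb R^2$. The initial state is uniform on $K$ points, indexed by a cell $k$. These points are almost surely never revisited. At an initial state, every policy draws $a_0\in\{\pm1\}$ with probability proportional to $e^{\theta a_0}$, at $\theta=0$. Elsewhere the policies do not depend on $\theta$. Thus $g_t=a_0$, and Assumption 4.1 holds with $G=T$.

The first state coordinate stores the label $(t,a_0,k)$. We assign the finitely many labels to real codewords at mutual distance at least $\Omega$. Models, policies and rewards read the nearest codeword, and the first coordinate of the model outputs the codeword of the next label.

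Call the process *ideal* if the true label is always used in place of the decoded one. Driven by the same noise, an actual and an ideal trajectory agree except with probability at most

$$
\varepsilon=T\,\mathbb P\big(|\mathcal N(0,\sigma^2)|\ge\Omega/2\big).
$$

This bound is uniform over the models and rewards below. Their gradients differ by at most $2T\varepsilon$, and estimators can be clipped to $[-T,T]$. For a fixed number of trajectories, actual and ideal risks therefore differ by an amount that tends to zero as $\Omega\to\infty$, uniformly over clipped estimators. We prove the risk bounds for the ideal process and take $\Omega$ large enough to lose at most a factor of two.

**The term $1/N_2$.** Let all models be known and identical, with second coordinate zero, and let all policies equal $\pi_0$. Take $N_2$ trajectories. Assign $N_1$ of them to the target task, including $n_0$ to proposal $0$. Then $N_{\rm tgt}=N_1+1$, $N_{\rm all}=N_2+1$ and $\lambda=\rho=0$.

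Let $K=2N_2$. The reward is zero initially and equals $a_0e_k$ afterwards, where $e_k\in\{\pm1\}$. Thus $\nabla J=(T-1)K^{-1}\sum_ke_k$. Draw $b$ uniformly from $[-1,1]$, and then draw the signs independently with mean $b$.

The data reveal some number $i\le N_2$ of signs. After $i$ signs, the expected posterior variance of $b$ is $2/(3(i+2))$. At least half of the signs are unseen, so the Bayes risk is at least

$$
\frac{(T-1)^2}4\cdot\frac2{3(N_2+2)}\ge\frac{(T-1)^2}{18N_2}.
$$

The supremum over rewards is at least this Bayes risk.

**The term $\eta$: the instance.** Put $L=\lfloor(T-2)/3\rfloor$, so that $T\le7L$. Let $w$ be the second state coordinate divided by $\sigma\sqrt L$. Its transition noise has variance $1/L$. Take independent variables

$$
z_0\sim\mathcal N(0,\zeta),\qquad z_1,\dots,z_K\sim\mathcal N(0,\beta),\qquad\zeta=\eta/14,\quad\beta=\bar\rho/14 .
$$

At $t=0$, the next value of $w$ has mean zero. At later times, the available actions are *go* and the numbers $a\in[0,2\pi)$. A numerical action sets the next mean of $w$ to $a$. The action *go* sets it to

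$$
\begin{cases}
w+(z_0+z_k)/L,&1\le t\le L,\\
w\bmod2\pi,&t=L+1,\\
w-z_k/L,&L+2\le t\le2L+1,\\
w,&t\ge2L+2.
\end{cases}
$$

The reward, which may be revealed to the learner, is $a_0\sin w$ for $t\ge2L+2$ and zero before. We log three policies in the target task:

- $\pi_0$ always plays *go* and contributes $n_0$ trajectories.
- $\pi_1$ plays *go* through time $L+1$ and uniform numerical actions afterwards. It contributes $N_1$ trajectories.
- $\pi_2$ plays uniform numerical actions through time $L+1$ and *go* afterwards. It contributes $3N_1$ trajectories.

Under $\pi_0$, the variable $z_k$ cancels. At every rewarded time, $w_t$ is distributed as $z_0+\mathcal N(0,t/L)$ modulo $2\pi$. There are at least $L$ such times, so

$$
\nabla J=\kappa\sin z_0,\qquad\kappa=\sum_{t=2L+2}^{T-1}e^{-t/(2L)}\ge\frac{e^{-7/2}}7\,T.\tag{12}
$$

**Checking the parameters.** The prior variance of the model is at most $\sigma^2(\zeta+\beta)/L$. Hence $\rho\le7(\zeta+\beta)\le\bar\rho$.

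In the ideal process,

$$
\langle v,\mathcal I_0v\rangle=\frac1K\sum_{k=1}^K\Big[(\sqrt\zeta\,v_0+\sqrt\beta\,v_k)^2+\beta v_k^2\Big]\le\max\{2\zeta,3\beta/K\}\,\|v\|^2 .
$$

Choose $K\ge(n_0+4N_1)^2$ large enough that this maximum is at most $\bar\lambda/2$. Decoding errors change $\mathcal I_0$ by at most $\rho\varepsilon$ in norm. Thus $\lambda\le\bar\lambda$ for large $\Omega$.

Through time $L+1$, the ideal state-action laws of $\pi_0$ and $\pi_1$ coincide. Given the model and the label, $w_{L+1}$ is Gaussian under $\pi_0$, with variance at least $1$. By its Fourier series, the density of $w_{L+1}\bmod2\pi$ relative to the uniform law is at most

$$
1+2\sum_{i\ge1}e^{-i^2/2}<3 .
$$

At time $L+2$, the state law of $\pi_0$ is therefore at most three times that of $\pi_2$. This domination persists, because the two policies act identically from then on. Hence $N_1\mu_0\le\nu_{\rm tgt}$ in the ideal process. In the actual process,

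$$
N_1\mu_0(A)\le\nu_{\rm tgt}(A)+(n_0+5N_1)\varepsilon ,
$$

so $N_{\rm tgt}\ge N_1$ for large $\Omega$.

After fixing $\Omega$, add a source with policy $\pi_0$ and known model $0$. Its data carry no information about the target. Since Gaussian densities are positive, $\mu_0$ is absolutely continuous with respect to the state-action law of this source. As its number of trajectories grows, $N_{\rm all}\to\infty$ for every $F$. By dominated convergence, a finite number suffices for $\mathbb E[1/N_{\rm all}]\le1/N_2$.

**Bounding the risk.** Let $E$ be the event that all target-task trajectories start in distinct cells. It is determined by the data, is independent of $z_0$, and has probability at least $1/2$. The posterior of $z_0$ is Gaussian. On $E$, each trajectory adds to its precision as follows:

- A trajectory of $\pi_0$ adds at most $1$, which is its contribution when $z_k$ is revealed.
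- A trajectory of $\pi_1$ amounts to observing $z_0+z_k+\mathcal N(0,1)$, and adds $1/(1+\beta)$.
- A trajectory of $\pi_2$ depends only on its own $z_k$, and adds nothing.

Since $n_0\le1/\zeta$ and $N_1/(1+\beta)\le1/\zeta$, on $E$ we have

$$
\operatorname{Var}(z_0|\mathcal D)\ge\Big(\frac1\zeta+n_0+\frac{N_1}{1+\beta}\Big)^{-1}\ge\frac\zeta3 .
$$

Gaussian integration by parts and Cauchy–Schwarz give

$$
\operatorname{Var}(\sin z_0|\mathcal D)\ge\operatorname{Var}(z_0|\mathcal D)\,\big(\mathbb E[\cos z_0|\mathcal D]\big)^2 .
$$

Using Jensen's inequality conditionally on $E$, together with $\mathbb E\cos z_0=e^{-\zeta/2}$, we obtain

$$
\mathsf{mmse}\ge\kappa^2\,\frac\zeta6\,e^{-\zeta}.
$$

By (12) and $\zeta=\eta/14\le1/14$, this is at least a universal constant times $T^2\eta$. ∎

### B.6. Proof of Proposition A.1

Fix $f_0$ and define

$$
\omega=\frac{\widetilde p_0}{n\widetilde q_\alpha}\le\frac1{n_0},\qquad
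\beta=\frac{\sum_{j\in\mathcal J_{\rm tgt}}\alpha_j\widetilde p_j}{\widetilde q_\alpha}\in[0,1],\qquad
O=\int\omega\widetilde p_0=\frac{d_2(\widetilde p_0\|\widetilde q_\alpha)}n ,
$$

with $0/0=0$. Policy factors cancel from $p_j/\widetilde p_j$, so this ratio is the same for every $j\in\mathcal J_{\rm tgt}$. Consequently,

$$
n\omega q_\alpha=\beta p_0+(1-\beta)\widetilde p_0 .
$$

The bias is therefore $\int(1-\beta)(\widetilde p_0-p_0)g\mathcal R$. Its squared norm is at most $4dB^2\mathrm{TV}_0^2\le2dB^2\mathrm{KL}_0$. The variance is at most

$$
dB^2\int n\omega^2q_\alpha\le dB^2\Big(O+\int\omega|p_0-\widetilde p_0|\Big).
$$

Let $\delta=|\sqrt{p_0}-\sqrt{\widetilde p_0}|$, for which $\int\delta^2\le\mathrm{KL}_0$. Then

$$
\omega|p_0-\widetilde p_0|\le2\omega\delta\sqrt{\widetilde p_0}+\omega\delta^2\le\omega^2\widetilde p_0+2\delta^2 .
$$

The conditional MSE is thus at most $dB^2[(1+1/n_0)O+4\,\mathrm{KL}_0]$. Averaging over $\varphi$ and using (9) completes the proof. ∎
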